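# MINIMUM UPSTREAM DELAY OF A WDM EPON AND THE VALUE OF PREDICTION: ORDER BOUNDS FOR POISSON FLOWS, SHARP ASYMPTOTICS FOR PARETO FLOWS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In a long-reach passive optical network, every grant rests on information that is one round trip old. Many bandwidth allocation algorithms compensate by predicting traffic, and we bound what any of them can achieve. The network has any number of fully available wavelengths, and its users have unequal loads and distances. It is at least half loaded, and no user offers more than a quarter of a wavelength. Traffic consists of Poisson flows of divisible data. It may be long-range dependent, provided a fraction $1/K$ of it is renewed in each round trip. We prove that a GATE-driven scheduler with a constant credit and no prediction is optimal up to factors $O(K)$ in mean delay and in spare capacity. This holds even against schedulers that are told the whole future of each flow. For Pareto flows we obtain the exact asymptotics of the optimum in large, heavily loaded networks with many concurrent flows, when reach dominates the delay. In that limit, with Hurst parameter 0.8, no causal predictor improves on the constant credit by more than 27%.

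## 1. INTRODUCTION

In an Ethernet passive optical network (EPON), optical network units (ONUs) share one or several upstream wavelengths. They describe their queues in REPORT messages. The optical line termination (OLT) runs a dynamic bandwidth allocation (DBA) algorithm and returns grants in GATE messages. At a reach of 100 km this exchange takes a millisecond.

Antunes, Fricker, Robert and Roberts [1] showed that reach need not cost capacity. Their GATE-driven scheduler issues grants without waiting for REPORTs, and they found its stability region for general traffic. Reach still costs delay. In their simulations packets wait about one round trip at almost every load, and this is unavoidable when only reported data is granted.

To do better, the OLT must grant data it has not heard of, at the risk of wasting capacity. Since Ethernet traffic is strongly correlated [14], it is natural to try to predict this data. Two questions follow. What is the least mean delay that any DBA algorithm can achieve with correlated traffic? How much of the gain requires prediction?

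We address both for traffic made of flows that are born as a Poisson process. Theorem 1 bounds the optimal backlog from both sides by one function of the spare capacity. This function is the sum of the backlog of an ideal multiplexer, a polling term and a reach term for each ONU. The reach term is the backlog of a queue fed by the difference between the ONU's traffic and the same traffic one round trip earlier. The upper bound is attained by adding a constant credit to what is reported. The two bounds differ by factors $O(K)$ in backlog and in spare capacity, where $K$ measures how slowly the flows are renewed. The factors do not otherwise depend on the traffic, the distances, or the numbers of ONUs and wavelengths.

The absolute constants in Theorem 1 are large. Theorem 2 gives exact constants for the standard self-similar model with Hurst parameter $H$, in a limit where the reach terms dominate. The optimal delay then grows as the power $H$ of the round trip, up to a logarithmic factor. The best causal scheduler reduces the delay of the credit scheduler by at most an explicit factor. Even perfect knowledge of the flows in progress cannot take it below $\sqrt{2-2H}$ times that delay.

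Related work. Constant credits were proposed with IPACT by Kramer et al. [12], who evaluated them by simulation under self-similar traffic. Luo and Ansari [16] give an early predictive DBA. Multi-thread polling for long reach is evaluated in [17]. Aurzada et al. [3, 4] analyse the delay of particular gated schedulers under Poisson traffic, and [2] studies capacity with tunable transmitters. We know of no published bound on what prediction can gain over all DBA algorithms.

The problem of a single ONU mirrors inventory control with lost sales and a lead time, wasted grants playing the role of lost sales. For that model there are constant-factor policies [10, 15] and asymptotically optimal ones [11, 19], mainly for independent demands. Our inequality (12) is the newsvendor bound of that literature. Inequality (13) adapts to dependent traffic a convexity argument of Xin and Goldberg [19]. The square-root rule for polling frequencies is classical [6]. Norros [18] studied a constant-rate server with fractional Brownian input, and Gripenberg and Norros [9] computed the prediction error for that input.

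Section 2 sets out the model. Section 3 describes the credit scheduler and bounds its backlog. Section 4 proves the converse, and Section 5 treats self-similar traffic.

## 2. NETWORK AND TRAFFIC MODEL

2.1. **Slots.** There are $N$ ONUs and $L\ge1$ wavelengths of unit rate. An ONU may use all wavelengths at once. Data is measured in transmission time and can be split arbitrarily. ONU $i$ has round trip $T_i>0$, which includes the time needed to issue a GATE. We date an event at an ONU by the time at which a signal sent then would reach the OLT.

A *slot* is an interval on one wavelength assigned to one ONU. It consists of a grant, possibly empty, followed by an overhead $\Delta>0$ for the REPORT and the guard time. Slots on a wavelength do not overlap. An ONU fills its grants with any data it holds, reported or not.

Let $A_i(s,t]$ be the data arriving at ONU $i$ in $(s,t]$, and let $G_i(t)$ be the time granted to it in $[0,t]$. Buffers are empty at time 0. The backlog $Q_i$ and the wasted grant time $W_i$ are

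$$Q_i(t)=A_i(0,t]-G_i(t)+W_i(t),\qquad W_i(t)=\sup_{0\le s\le t}\big(G_i(s)-A_i(0,s]\big).\tag{1}$$

We write $G_i(s,t]$ and $W_i(s,t]$ for increments.

2.2. **Traffic.** A *flow* has a birth time $s$ and a profile $f$. The profile is a finite measure on $[0,\infty)$ giving the data emitted at each age. The flows of ONU $i$ form a Poisson process with intensity $ds\,\nu_i(df)$, $s\in\mathbb R$, where $\nu_i$ is finite. Different ONUs are independent.

Thus $A_i$ is stationary, with some load $\rho_i>0$. Put

$$\rho=\sum_i\rho_i,\qquad \varepsilon=L-\rho,\qquad \Sigma=\sum_i\sqrt{\rho_i}.$$

We assume throughout that

$$L/2\le\rho<L,\qquad \rho_i\le1/4\ \text{ for all } i.\tag{2}$$

In particular $\varepsilon\le\rho\le\Sigma/2$.

The *trace* of a flow on an interval is its emission restricted to that interval. Let $\mu$ be the intensity measure of the nonzero traces left on $(T_i/2,T_i]$ by the flows of ONU $i$. Let $\mu^+$ be the corresponding measure for flows born after time 0.

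**Definition.** For an integer $K\ge1$, the traffic is *$K$-fresh* if $\mu\le K\mu^+$ at every ONU.

Flows of any shape that last less than $T_i/2$ are 1-fresh. A superposition of independent $K$-fresh classes is $K$-fresh.

EXAMPLE 1.
Suppose each flow emits according to a stationary pattern, such as a constant rate or a Poisson packet train, and stops after an independent time $S$. Write $\pi(x)=\mathbb P(S>x)$. Assume that for some $\alpha>1$,

$$\pi(2x)\le2^{-\alpha}\pi(x)\qquad\text{for } x\ge T_i/4.$$

Put $a=T_i/2$. Flows born after $a$ contribute equally to $\mu$ and $\mu^+$. For a flow in progress at $a$ with residual life $r$, the law of the trace depends only on $\min(r,a)$. Residual lives have intensity proportional to $\pi(r)\,dr$, of which $\pi(r+a)\,dr$ comes from births before 0. Now

$$\pi(r+a)\le2^{-\alpha}\pi(r)\ \text{ for } r<a,\qquad \int_{2a}^\infty\pi\le2^{1-\alpha}\int_a^\infty\pi .$$

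We can therefore take $K=\lceil(1-2^{1-\alpha})^{-1}\rceil$. Power-law tails with $\alpha<2$ give long-range dependence with $H=(3-\alpha)/2$ [7]. For $H=0.8$ we get $K=5$.

2.3. **Schedulers.** Let $\mathcal F_t$ be generated by an independent random seed and by all flows born up to time $t$, *with their entire profiles*. Let $\mathcal G_t\subset\mathcal F_t$ retain of each profile only what has been emitted by time $t$. Let $\gamma_i(t)$ be the last time in $[0,t]$ at which ONU $i$ held a slot, or 0 if there is none. A scheduler is *admissible* if it satisfies two conditions.

(A1) The schedule of ONU $i$ on $[0,t+T_i]$ is $\mathcal F_t$-measurable.

(A2) Adding a flow born at ONU $i$ after $\gamma_i(t)$ does not change the schedule on $[0,t]$.

The first expresses the round trip. The second says that an ONU is heard only in its own slots. An admissible scheduler is *causal* if (A1) holds with $\mathcal G_t$. Every scheduler may know the traffic law, and a REPORT may carry any amount of information.

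The mean backlog of a scheduler is

$$B=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\sum_i\mathbb EQ_i(t)\,dt .$$

Following Little's law, we call $B/\rho$ its mean delay. Let $B^*$ and $B^{\rm causal}$ be the infima of $B$ over admissible and over causal schedulers. A scheduler that grants only reported data has $Q_i(t)\ge A_i(t-T_i,t]$ for $t\ge T_i$, so its backlog is at least $\sum_i\rho_iT_i$.

## 3. GATE-DRIVEN SCHEDULING WITH CREDIT

As in [1], the OLT issues GATEs on its own clock. We use fixed frames in place of a variable cycle, and we do not equalize the round trips.

3.1. **Algorithm.** The parameters are credit rates $w_i>0$ with $\sum_iw_i\le\varepsilon/24$. Time is divided into frames of length $F=12L\Delta/\varepsilon$. On each wavelength, the first $\Delta$ of a frame is available for a *poll*, a slot containing only a REPORT. The last $\Delta$ is kept in reserve.

Put $p_i=\sqrt{\rho_i}/(2\Sigma)+12w_i/\varepsilon$, so that $\sum_ip_i\le1$. Let $n_i$ be the least of $1,2,4,\dots$ with $n_iLp_i\ge1$. ONU $i$ is polled with period $F_i=n_iF$, at times that we call its *epochs*.

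Such a polling table exists. Insert the ONUs by increasing $n_i$. When ONU $i$ is inserted, the set of free positions has period $n_i$, and it is nonempty because $\sum_j1/n_j\le L$. By (2) we have $n_i\le4\Sigma/(L\sqrt{\rho_i})$, so

$$F_i\le\frac{48\Delta\Sigma}{\varepsilon\sqrt{\rho_i}},\qquad \sum_i\rho_iF_i\le\frac{48\Delta\Sigma^2}{\varepsilon}.\tag{3}$$

Let $h_i$ be the least multiple of $F_i$ that is at least $T_i+\Delta$. Then $h_i\le T_i+2F_i$. At each positive epoch $t$ of ONU $i$, the OLT *orders* for it the amount

$$R_i(t-F_i,t]+w_iF_i,\qquad\text{where } R_i(s,t]=A_i(s-h_i,t-h_i].\tag{4}$$

This is the content of an earlier poll plus a constant credit. To avoid special initial orders, we regard polls as having run since time $-\infty$.

Each order, followed by an overhead $\Delta$, forms a *job*. The $L$ middle portions of a frame are laid end to end and filled with pending jobs, giving priority to ONUs with longer round trips. A job that reaches the end of a portion is cut, and the reserve supplies the overhead of the cut slot. What does not fit waits for the next frame.

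3.2. **Backlog.** For $x,w>0$ define

$$V(x)=\mathbb E\sup_{u\ge0}\Big(\sum_iA_i(-u,0]-(\rho+x)u\Big),$$

$$b_i(w)=\mathbb E\sup_{u\ge0}\big(A_i(-T_i,0]-A_i(-u-T_i,-u]-wu\big).\tag{5}$$

The quantity $V(x)$, which may be infinite, is the backlog of an ideal multiplexer with spare capacity $x$. The reach term $b_i(w)$ never exceeds $\rho_iT_i$.

**Proposition 1.** *The credit scheduler is causal, and its mean backlog satisfies*

$$B^{\rm credit}\le V(\varepsilon/2)+264\,\frac{\Delta\Sigma^2}{\varepsilon}+\sum_ib_i(w_i).\tag{6}$$

*Proof.* The slots of ONU $i$ in the frame starting at $t$ depend only on orders placed up to $t$ for ONUs $j$ with $T_j\ge T_i$. The corresponding polls are received by time $t-h_j+\Delta\le t-T_i$. This gives causality and (A2).

Let $O_i(t)$ be the amount ordered in $(0,t]$, and let $Z_i=O_i-G_i\ge0$. By (1),

$$Q_i(t)\le Z_i(t)+\sup_{0\le s\le t}\big(A_i(s,t]-O_i(t)+O_i(s)\big).\tag{7}$$

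Put $M_i(t)=A_i(t-h_i,t]$, so that $A_i(s,t]-R_i(s,t]=M_i(t)-M_i(s)$. Let $t'$ be the last epoch up to $t$. Moving $s$ back to an epoch in the same way gives

$$Q_i(t)\le Z_i(t)+A_i(t',t]+\sup_{u\ge0}\big(M_i(t')-M_i(t'-u)-w_iu\big).\tag{8}$$

The mean of the second term has time average $\rho_iF_i/2$. The third term has mean at most $b_i(w_i)+\rho_i(h_i-T_i)$.

It remains to bound $\sum_iZ_i$. At most $L$ orders are placed in a frame. A credit is at most $n_iLp_i\Delta$, which is less than $2\Delta$ unless $n_i=1$. The credits of a frame therefore total at most $3L\Delta$. After polls, reserves, job overheads and credits, a frame has room for at least $L(F-6\Delta)=(\rho+\varepsilon/2)F$ of data.

Let $U$ be the total length of the jobs left at the end of a given frame. Lindley's recursion gives

$$U\le\max_{j\ge0}\Big(\sum_iR_i(t_i-l_{ij},t_i]-(\rho+\varepsilon/2)jF\Big).\tag{9}$$

Here $t_i$ is the latest epoch of ONU $i$, and $l_{ij}\le jF+F_i$ is $F_i$ times the number of its orders in the last $j$ frames. The $R_i$ are independent, stationary and distributed as the $A_i$. Hence

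$$\mathbb EU\le\sum_i\rho_iF_i+V(\varepsilon/2).$$

During the frame, $\sum_iZ_i\le U+LF$, and $LF\le2\sum_i\rho_iF_i$. In all, $\sum_i\rho_iF_i$ appears with coefficient at most $11/2$, and (3) gives (6). □

## 4. MINIMUM DELAY OF A WDM EPON

Define the nonincreasing function

$$\Psi(x)=V(x)+\frac{\Delta\Sigma^2}{x}+\inf\Big\{\sum_ib_i(w_i):\ w_i>0,\ \sum_iw_i\le x\Big\}.$$

**Theorem 1.** *Assume (2) and let the traffic be $K$-fresh. With $c=10^4$ and suitable credit rates,*

$$\frac{\Psi(cK\varepsilon)}{cK}\le B^*\le B^{\rm causal}\le B^{\rm credit}\le12\,\Psi(\varepsilon/24).\tag{10}$$

The last inequality follows from (6) on taking credit rates close to the infimum. We now prove the first.

4.1. **Constraints on every scheduler.** Fix an admissible scheduler with $B<\infty$. There is a sequence $\tau\to\infty$ along which $\sum_i\mathbb EQ_i(\tau)$ is bounded. Along a subsequence the following limits exist:

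$$B_i=\lim\frac1\tau\int_0^\tau\mathbb EQ_i(t)\,dt,\qquad \omega_i=\lim\frac{\mathbb EW_i(\tau)}\tau,\qquad \varphi_i=\lim\frac{\mathbb EC_i(\tau)}\tau .$$

Here $C_i(\tau)$ counts the slots of ONU $i$ completed by time $\tau$. By (1), $\mathbb EG_i(\tau)/\tau\to\rho_i+\omega_i$. Therefore

$$\sum_iB_i\le B,\qquad \sum_i(\omega_i+\Delta\varphi_i)\le\varepsilon.\tag{11}$$

Fix $i$ and write $T=T_i$. Let $X(u)=A_i(-u,0]-\rho_iu$. Let $\widehat X$ be the data emitted in $(0,T]$ by flows born in $(0,T]$, minus its mean.

**Proposition 2.** *For $K$-fresh traffic and every $z\ge0$,*

$$\mathbb E(-\widehat X-B_i)^+\le\omega_iT,\tag{12}$$

$$\mathbb E\sup_{0\le u\le T/2}\big(X(u)-K\omega_iu\big)\le KB_i,\tag{13}$$

$$\rho_i\big(z(1-\rho_i-\omega_i-\Delta\varphi_i)-\varphi_iz^2/2\big)\le3KB_i.\tag{14}$$

*Proof.* Take $t\ge T$. The functions $G_i$ and $W_i$ are $L$-Lipschitz. Hence the averages over $t\le\tau$ of $\mathbb EG_i(t-u,t]$ and $\mathbb EW_i(t-u,t]$ converge to $(\rho_i+\omega_i)u$ and $\omega_iu$, uniformly in $u\le T$.

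By (1) and (A1),

$$Q_i(t)=Y+\widehat X_t+W_i(t-T,t],$$

where $Y$ is $\mathcal F_{t-T}$-measurable and $\widehat X_t$ is a copy of $\widehat X$ independent of $Y$. Thus $\mathbb EY\le\mathbb EQ_i(t)$ and $W_i(t-T,t]\ge(-\widehat X_t-Y)^+$. Jensen's inequality, applied to $Y$ and then to the average over $t$, gives (12).

Next, translate the definition of freshness to the window $(t-T/2,t]$. Mark each flow born after $t-T$ with nonzero trace $g$, independently, with probability $K^{-1}(d\mu/d\mu^+)(g)$. The marked traces form a Poisson process with intensity $\mu/K$. Their sum $A'$ is independent of the unmarked flows and of $\mathcal F_{t-T}$.

Put $X'(u)=A'(t-u,t]-\rho_iu/K$. For all $u\le T/2$ we have $Q_i(t)\ge A_i(t-u,t]-G_i(t-u,t]$. Integrating out the grants and the unmarked flows gives

$$\mathbb EQ_i(t)\ge\mathbb E\sup_{u\le T/2}\big(X'(u)+\rho_iu-\mathbb EG_i(t-u,t]\big).$$

Averaging over $t$ and using convexity, we get $B_i\ge\mathbb E\sup_{u\le T/2}(X'(u)-\omega_iu)$. On $[0,T/2]$, the process $X$ is distributed as a sum of $K$ independent copies of $X'$. This proves (13).

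Finally, let $a(t)=t-\gamma_i(t)$, which is $\mathcal F_{t-T}$-measurable. Nothing that arrived after $\gamma_i(t)$ has been sent. Counting only marked flows gives

$$\mathbb EQ_i(t)\ge\frac{\rho_i}K\,\mathbb E\min(a(t),T/2).$$

We may instead count the flows born after $\gamma_i(t)$. Put $m(u)=\int f[0,u]\,\nu_i(df)$. The Mecke formula [13] and (A2) give

$$\mathbb EQ_i(t)\ge\int_0^t\mathbb P(a(t)>u)\,m(u)\,du.$$

Flows born after 0 emit on average at most $m(T)T/2$ in $(T/2,T]$. Freshness therefore implies $m(T)\ge\rho_i/K$, and so $\mathbb EQ_i(t)\ge(\rho_i/K)\,\mathbb E(a(t)-T)^+$. Since $a\le2\min(a,T/2)+(a-T)^+$, the two bounds combine to

$$3K\,\mathbb EQ_i(t)\ge\rho_i\,\mathbb Ea(t).$$

The times in $[0,\tau]$ at which ONU $i$ holds no slot form at most $C_i(\tau)+1$ gaps. Their total length is at least $\tau-G_i(\tau)-\Delta(C_i(\tau)+L)$. A gap of length $y$ contributes $y^2/2\ge zy-z^2/2$ to $\int_0^\tau a(t)\,dt$. This proves (14). □

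4.2. **Poisson sums.** Inequalities (12) and (13) concern one round trip, whereas $b_i$ involves the largest traffic deficit over an unbounded past. Two lemmas connect them.

A *centered Poisson sum* $Y$ is the sum of a nonnegative integrable function $g$ over a Poisson process, minus its mean. Its exponent is

$$\psi(\theta)=\log\mathbb Ee^{-\theta Y}=\int(e^{-\theta g}-1+\theta g),\qquad\theta\ge0,$$

where the integral is against the intensity. This function is increasing and convex, and $\psi(2\theta)\le4\psi(\theta)$.

**Lemma 1.** *Let $y>0$ and let $n\ge1$ be an integer. If either $\mathbb E(Y-y)^+\le2^{-n}y$ or $\mathbb E(-Y-y)^+\le2^{-n}y$, then*

$$\psi\big(n/(64y)\big)\le n\log2 .$$

*Proof.* We may assume that $Y$ is not identically zero. Write $Y=Y_1+\dots+Y_n$ with independent terms of exponent $\psi/n$. Let $a=\mathbb EY_1^+=\mathbb EY_1^-$.

Choose the sign for which the hypothesis holds. Put $\chi_j=\frac12(1+\mathbf 1\{\pm Y_j>0\})$ and $p=\mathbb E\chi_1\in[\frac12,1]$. Then

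$$2^{-n}y\ge\mathbb E\Big[(\pm Y-y)\prod_j\chi_j\Big]=p^n\Big(\frac{na}{2p}-y\Big),$$

which forces $a\le4y/n$.

Let $\theta$ solve $\psi(\theta)=n\log2$. Then $\mathbb Ee^{-\theta Y_1}=2$ and $\mathbb Ee^{-2\theta Y_1}\le16$. The inequality $e^x-1\le e^x\min(1,x^+)$ and Cauchy–Schwarz give $1\le4\sqrt{\theta a}$. Hence $\theta\ge n/(64y)$. □

**Lemma 2.** *Let $0\le g_1\le\dots\le g_n$ be integrable, with centered sums $Y_1,\dots,Y_n$ over one Poisson process. For every real $\theta$,*

$$\mathbb E\max_je^{\theta Y_j}\le4\,\mathbb Ee^{\theta Y_n}.$$

*Proof.* Give each point an independent uniform mark $\zeta\in(0,1)$, and put $g_j^\circ=g_n\mathbf 1\{\zeta g_n\le g_j\}$. The centered sums $Y_j^\circ$ have independent increments, and $Y_n^\circ=Y_n$. Moreover, $Y_j$ is the conditional mean of $Y_j^\circ$ given the unmarked points. Apply Jensen's inequality, and then Doob's $L^2$ inequality to the submartingale $e^{\theta Y_j^\circ/2}$. □

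By monotone convergence, Lemma 2 also applies to the traffic in a continuous family of nested intervals.

Let $\psi_u$ be the exponent of $X(u)$. The *deficit* of an interval $I$ is $\rho_i|I|-A_i(I)$. Let $D$ be the largest deficit among the initial subintervals of a window of length $u$, or among its final subintervals. Lemma 2 and Markov's inequality show that, for $z\ge0$,

$$\psi_u\big(n/(64y)\big)\le n\log2\quad\Longrightarrow\quad\mathbb E\big(D-64y(1+z)\big)^+\le256\,y\,e^{-nz}.\tag{15}$$

4.3. **Optimality of the credit.**

**Proposition 3.** *Suppose the traffic is $K$-fresh, and that (12) and (13) hold with positive numbers $B_0,\omega_0$ in place of $B_i,\omega_i$. Then*

$$b_i(513K\omega_0)\le8200\,KB_0 .$$

*Proof.* Put $\bar B=2KB_0$ and $w=K\omega_0$. Applying (13) to the two halves of $[0,T]$ gives

$$\mathbb E\sup_{u\le T}\big(X(u)-wu\big)\le\bar B.\tag{16}$$

By (5), $b_i(513w)=\mathbb E\sup_{u\ge0}\Lambda(u)$, where

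$$\Lambda(u)=X(T)+X(u)-X(u+T)-513wu.$$

*The range $u\le T$.* Write

$$\Lambda(u)=\big(X(u)-wu\big)+\big(X(T)-X(T+u)-512wu\big).$$

For $j\ge1$ put $y_j=2^j\bar B$ and $u_j=\min(y_j/w,T)$. Let $D_j=\sup_{u\le u_j}(X(T)-X(T+u))$. By (16),

$$\mathbb E(X(u_j)-y_j)^+\le\bar B=2^{-j}y_j .$$

Lemma 1 and (15), with $n=j$ and $z=1$, give

$$\mathbb E(D_j-128y_j)^+\le256\bar B\,(2/e)^j.$$

If $j\ge2$ and $u_{j-1}<u\le u_j$, then $512wu\ge128y_j$. Consequently

$$\mathbb E\sup_{u\le T}\Lambda(u)\le\bar B+128y_1+256\bar B\sum_{j\ge1}(2/e)^j\le970\bar B.$$

*The range $u\ge T$.* Let $jT\le u\le(j+1)T$ with $j\ge1$. Splitting $[u,u+T]$ at $(j+1)T$ gives

$$\Lambda(u)\le(X(T)-wT)^++(D_j'-256wTj)+(D_j''-256wTj).$$

Here $D_j'$ and $D_j''$ are largest deficits, as in (15), for windows of length $T$. We claim that

$$\mathbb E\sup_{j\ge1}(D_j'-256wTj)^+\le1536\bar B,\tag{17}$$

and likewise for $D_j''$. There are two cases.

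Suppose first that $wT\ge\bar B$. Choose $n\ge1$ such that $y=2^n\bar B$ lies in $(wT,2wT]$. By (16), Lemma 1 applies to $X(T)$ with these values. Also $64y(1+j)\le256wTj$. Taking $z=j$ in (15), we bound the left side of (17) by

$$256\bar B\sum_{j\ge1}2^ne^{-nj}\le713\bar B.$$

Suppose now that $wT<\bar B$. Let $n\ge1$ be the largest integer with $\omega_0T\le2^{-n}\cdot4B_0$. Then $2^{-n}<wT/\bar B$. By (12) and Lemma 1, the exponent $\widehat\psi$ of $\widehat X$ satisfies

$$\widehat\psi\big(n/(256B_0)\big)\le n\log2 .$$

Cauchy–Schwarz, freshness and convexity give, in turn,

$$\psi_T(\theta)\le\psi_{T/2}(2\theta)\le K\widehat\psi(2\theta)\le\widehat\psi(2K\theta).$$

In the middle step we also used that a flow emits at least as much in $(0,T]$ as in $(T/2,T]$. So (15) applies with $u=T$ and $y=4\bar B$. Taking $z=1+jwT/\bar B$ gives

$$\mathbb E(D_j'-512\bar B-256wTj)^+\le1024\bar B\,2^{-n}e^{-jwT/\bar B}.$$

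The sum over $j\ge1$ is at most $1024\bar B$, and (17) follows.

Adding the two ranges, $b_i(513w)\le(970+1+2\cdot1536)\bar B\le8200KB_0$. □

*Proof of Theorem 1.* Consider an admissible scheduler with $B<\infty$. We bound the three terms of $\Psi$ in turn.

The total backlog is at least that of a single server of rate $L$. Hence $V(\varepsilon)\le B$.

Sum (14) over $i$ with $z=\zeta/\sqrt{\rho_i}$, where $\zeta>0$. By (2) and (11),

$$3KB\ge\zeta\Big(\frac{3\Sigma}4-\frac\varepsilon2\Big)-\frac{\zeta^2\varepsilon}{2\Delta}\ge\frac{\zeta\Sigma}2-\frac{\zeta^2\varepsilon}{2\Delta}.$$

The choice $\zeta=\Delta\Sigma/(2\varepsilon)$ gives $\Delta\Sigma^2/\varepsilon\le24KB$.

Finally, apply Proposition 3 with $\omega_0=\omega_i+\varepsilon/N$ and $B_0\downarrow B_i$. The rates $w_i=513K(\omega_i+\varepsilon/N)$ have sum at most $1026K\varepsilon$, and $\sum_ib_i(w_i)\le8200KB$. Together these bounds give $\Psi(cK\varepsilon)\le cKB$. □

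4.4. **Instantaneous bursts.** When every flow is a single burst, the change of spare capacity in (10) can be removed and there is a closed form. Identify a flow with its size $x$, and put

$$\psi_i(\theta)=T_i\int(e^{-\theta x}-1+\theta x)\,\nu_i(dx).$$

Define $r_i(w)=\psi_i(\theta)/\theta$, where $\theta>0$ is the unique solution of $\theta wT_i=e^{-\psi_i(\theta)}$.

**Proposition 4.** *Under (2), for instantaneous bursts with any size laws, $B^*$ and the backlog of a suitable credit scheduler are both within absolute constant factors of*

$$\frac1\varepsilon\sum_i\int x^2\,\nu_i(dx)+\frac{\Delta\Sigma^2}\varepsilon+\inf_{\sum w_i\le\varepsilon}\sum_ir_i(w_i).$$

*Proof.* Here $K=1$, and the Pollaczek–Khinchine formula shows that the first term is $2V(\varepsilon)$. The function $\psi_i(\theta)/\theta$ is increasing and concave and tends to 0 at 0. Dividing $w$ by $C\ge1$ multiplies the root $\theta$ by at most $C$. Hence $r_i(w/C)\le Cr_i(w)$.

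By Propositions 1–3 and the proof of Theorem 1, it suffices to show the following. With $\omega_i=w$, inequalities (12) and (13) hold for $B_i=2r_i(w)$, and they imply $B_i\ge r_i(w)/128$.

Write $k=\psi_i(\theta)$ and $r=k/\theta$. Let $e_T$ be an independent exponential time with mean $T$, and let $\theta_0$ solve $\psi_i(\theta_0)+\theta_0wT=1$. The Lévy process $wu-X(u)$ has no positive jumps, so its maximum up to $e_T$ is exponential with parameter $\theta_0$ [5, Ch. VII]. By time reversal,

$$\mathbb E\sup_{u\le e_T}(X(u)-wu)=1/\theta_0-wT=\psi_i(\theta_0)/\theta_0.\tag{18}$$

Since $k+e^{-k}\ge1$, we have $\theta_0\le\theta$. The left side of (13) is thus at most $e^{1/2}r\le2r$. Also $\mathbb E(-\widehat X-2r)^+\le e^{k-2\theta r}/\theta=wT$, which is (12).

Conversely, (13) bounds (18) by $B_i\,\mathbb E\lceil2e_T/T\rceil\le3B_i$. If $k\le8$, then $\theta_0\ge\theta/9$, and so $r\le27B_i$. If $k>8$, put $n=\lfloor k\rfloor$ and $y=\max(B_i,2^nwT)$. By (12) and Lemma 1, $y>n/(64\theta)$. But $2^nwT\le(2/e)^k/\theta<n/(64\theta)$. Therefore $B_i=y\ge r/128$. □

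## 5. THE VALUE OF PREDICTION FOR SELF-SIMILAR TRAFFIC

5.1. **Set up and result.** Flows are now born at ONU $i$ at rate $\lambda_i$. Each emits at a constant rate $q$ for a Pareto time $S$, with

$$\mathbb P(S>x)=(1+x/x_0)^{-\alpha},\qquad1<\alpha<2.$$

Put $H=(3-\alpha)/2$ and $\beta=\alpha-1=2-2H$. Define

$$\sigma_i^2=\operatorname{Var}A_i(0,T_i],\qquad\sigma=\frac1N\sum_i\sigma_i,\qquad T=\max_iT_i,\qquad\xi=\frac{N\sigma}{\varepsilon T}.$$

The ratio $\xi$ compares the fluctuation of one ONU over a round trip with its share of the spare capacity.

We consider a sequence of networks satisfying (2), with $\alpha$ fixed, under four conditions.

(C1) The ratios $\lambda_i/\lambda_j$ and $T_i/T_j$ are bounded, and $T/x_0\to\infty$.

(C2) $\xi\to\infty$ and $\xi^{2H}=O(N)$.

(C3) $\log\xi=o\big((\sigma/(qT))^2\big)$.

(C4) $\Delta\Sigma^2/\varepsilon=O(N\sigma)$.

Conditions (C2) and (C4) make the reach terms dominate the multiplexer and polling terms. The quantity $(\sigma/(qT))^2$ in (C3) has the order of the number of flows at an ONU that span a round trip. The conditions are compatible: take $N$ and the $\lambda_i$ large, adjust $q$ to obtain $\xi$, and take $\Delta$ small.

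**Theorem 2.** *Assume (2) and (C1)–(C4), and let $B_\infty=\sqrt{2\log\xi}\,\sum_i\sigma_i$. Then*

$$B^*\sim\sqrt\beta\,B_\infty,\qquad B^{\rm causal}\sim\sqrt{v_\beta}\,B_\infty,\qquad B^{\rm credit}\le(1+o(1))B_\infty,$$

*where the credit rates are $w_i=\varepsilon/(24N)$ and*

$$v_\beta=\frac{1+\beta}\beta\Big(1-\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}\Big).$$

For $H=0.8$ we have $\sqrt{v_\beta}\approx0.736$ and $\sqrt\beta\approx0.632$. In the limit, causal prediction thus saves at most 27% of the delay of the credit scheduler. Knowing every flow duration in advance saves at most 37%.

The rest of this section proves the theorem. Write $\ell=\log\xi$. All estimates are uniform in $i$.

5.2. **Forecast errors.** Put $c_i=\lambda_iq^2x_0^\alpha$. As $u/x_0\to\infty$,

$$\operatorname{Var}A_i(0,u]=2\lambda_iq^2\int_0^u(u-t)\int_t^\infty\mathbb P(S>x)\,dx\,dt\sim\frac{2c_iu^{2H}}{\beta(1-\beta)(2-\beta)}.\tag{19}$$

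The right side is an upper bound for every $u$.

Given $\mathcal F_0$, only flows born after 0 are unknown. Their contribution has variance $\lambda_iq^2\int_0^u\mathbb E\min(S,t)^2\,dt$, which is asymptotically a fraction $\beta$ of (19).

Given $\mathcal G_0$, a flow in progress with age $x$ is expected to emit

$$\phi(x)=q\int_0^u\Big(1+\frac y{x_0+x}\Big)^{-\alpha}dy\tag{20}$$

in $(0,u]$. The ages form a Poisson process with intensity $\lambda_i\mathbb P(S>x)\,dx$. The conditional mean of $A_i(0,u]$ therefore has variance

$$\lambda_i\int_0^\infty\mathbb P(S>x)\,\phi(x)^2dx\sim c_iu^{2H}J/\beta^2,$$

where

$$J=\int_0^\infty a^{1+\beta}\big(a^{-\beta}-(1+a)^{-\beta}\big)^2da=\int_0^1x^{1-\beta}(1-x^\beta)^2(1-x)^{\beta-3}dx.$$

To evaluate $J$, replace the exponent $\beta-3$ by $z-1$. The integral is then analytic for $\operatorname{Re}z>-2$. For $z>0$ it equals

$$\mathrm{Beta}(2-\beta,z)-2\,\mathrm{Beta}(2,z)+\mathrm{Beta}(2+\beta,z).$$

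Continue this identity to $z=\beta-2$, where the first term vanishes. We obtain

$$J=\frac2{(1-\beta)(2-\beta)}\Big(\frac{(1+\beta)\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}-1\Big).$$

Subtracting from (19) shows that the error variance given $\mathcal G_0$ is asymptotically a fraction $v_\beta$ of the total.

Since $\rho_i=\lambda_iqx_0/\beta$, (19) also gives $\sigma^2=O(q\rho_iT^2)$. By (C3),

$$\frac\sigma{\rho_iT}=O\Big(\frac{qT}\sigma\Big)=o(\ell^{-1/2}).\tag{21}$$

In particular, all three delays in Theorem 2 are $o(T)$.

Finally, (C3) gives $\theta qT\to0$ whenever $|\theta|=O(\sqrt\ell/\sigma)$. For such $\theta$,

$$\log\mathbb Ee^{\theta Y}=(1+o(1))\,\theta^2\operatorname{Var}(Y)/2\tag{22}$$

if $Y$ is a centered Poisson sum with terms $O(qT)$. The same holds if independent centered variables of size $O(qT)$ are added to $Y$.

5.3. **Lower bounds.** We treat the two classes of schedulers together. For admissible schedulers let $\mathcal H=\mathcal F_{t-T_i}$ and $v=\beta$. For causal schedulers let $\mathcal H=\mathcal G_{t-T_i}$ and $v=v_\beta$. For $t\ge T_i$,

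$$Q_i(t)=Y+\mathcal E+W_i(t-T_i,t],$$

where $Y$ is $\mathcal H$-measurable and $\mathcal E$ is $A_i(t-T_i,t]$ minus its conditional mean.

The conditional variance $\mathcal V$ of $\mathcal E$ has mean $(v+o(1))\sigma_i^2$. It is a constant plus a Poisson sum with terms at most $(qT)^2$. Hence $\operatorname{Var}\mathcal V\le(qT)^2\,\mathbb E\mathcal V=o(\sigma^4)$.

Fix $\delta\in(0,1/2)$. The event $\{|\mathcal V/(v\sigma_i^2)-1|\le\delta\}$ has probability $1-o(1)$. On this event (22) holds conditionally for $\mathcal E$. The Gärtner–Ellis theorem [8, Theorem 2.3.6] with speed $\ell$ then gives the Gaussian lower bound

$$\mathbb P\big(-\mathcal E>(1-\delta)\sigma_i\sqrt{2v\ell}\ \big|\ \mathcal H\big)\ge\xi^{-(1-\delta)-o(1)}.$$

The bound is uniform, since the theorem applies along any sequence of conditionings for which $\mathcal V/\sigma_i^2$ converges.

Put $y_i=(1-2\delta)\sigma_i\sqrt{2v\ell}$, and recall that $W_i(t-T_i,t]\ge(-\mathcal E-Y)^+$. On the above event, $Y\le y_i$ implies that the conditional mean of this waste is eventually at least $\sigma\xi^{-1+\delta/2}$. Therefore

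$$\mathbb P(Y\le y_i)\le o(1)+\frac{\xi^{1-\delta/2}}\sigma\,\mathbb EW_i(t-T_i,t].$$

Also $\mathbb EQ_i(t)\ge\mathbb EY^+\ge y_i\mathbb P(Y>y_i)$. Averaging over $t$ as in Section 4.1 gives

$$B_i\ge y_i\big(1-o(1)-\omega_iT\xi^{1-\delta/2}/\sigma\big).$$

By (11), the last terms in the brackets sum to at most $N\xi^{-\delta/2}=o(N)$. The $y_i$ are comparable by (C1), so $B\ge(1-2\delta-o(1))\sqrt v\,B_\infty$. The error term does not depend on the scheduler. Letting $\delta\to0$ proves both lower bounds.

5.4. **Upper bounds.** We use the frames of Section 3 with $w_i=\varepsilon/(24N)$. By (3), (C4) and (21), $\rho_iF_i=O(\sigma)$ and $h_i\sim T_i$.

*The schedulers.* A poll at time $t$ now also reports a forecast $\Phi_i(t)$ of what the flows in progress will emit in $(t,t+h_i]$. There are three choices:

- no forecast, $\Phi_i=0$, for which we put $v=1$;
- the sum of (20) over these flows, with $u=h_i$, for which $v=v_\beta$;
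- the exact amount, for which $v=\beta$.

In (4) we take

$$R_i(s,t]=A_i(s-h_i,t-h_i]+\Phi_i(t-h_i)-\Phi_i(s-h_i).$$

Then $A_i(s,t]-R_i(s,t]=M_i(t)-M_i(s)$ with $M_i(t)=A_i(t-h_i,t]-\Phi_i(t-h_i)$. By Section 5.2, $\operatorname{Var}M_i(t)\sim v\sigma_i^2$.

The nominal cumulative order $O_i$ may now decrease. The OLT therefore orders the increments of its running maximum $\bar O_i$, and we put $Z_i=\bar O_i-G_i$. The resulting scheduler is admissible, and it is causal for the first two forecasts.

Since $A_i(0,\cdot\,]$ is nondecreasing, $\bar O_i-A_i(0,\cdot\,]$ and $O_i-A_i(0,\cdot\,]$ have the same running maximum. So (7) and (8) remain true. Inequality (9) holds with $\sum_i(\bar O_i-O_i)(t_i)$ added on the right.

The term of one flow in $\Phi_i$ rises to a peak of size $O(q\min(h_i,x_0+S))$ and then falls monotonically to zero. The rises form a flow traffic, and so do the falls. Over an interval of length $u$, each has variance at most $\lambda_iu$ times the mean square of the peak, which is $O(\sigma^2u/T)$. With (19), this shows that $R_i=R_i^+-R_i^-$ for two flow traffics whose amounts in an interval of length $u$ have

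$$\text{terms }O\big(q(u+T)\big)\quad\text{and variance }O\big(\sigma^2(u/T+(u/T)^{2H})\big).\tag{23}$$

*The reach term.* We bound the mean of the supremum in (8), which equals

$$\mathbb E\sup_{u\ge0}\big(\mathbb EM_i(0)-M_i(-u)-w_iu\big).$$

Fix a small $\delta>0$ and divide the $u$-axis into cells of length $\delta^2T$. Within a cell, $\mathbb EM_i(0)-M_i(-u)$ is its value at the start of the cell plus three centered increments, those of $A_i$, $-R_i^+$ and $R_i^-$. Over a whole cell, each increment has variance $O(\delta^2\sigma^2)$.

Apply Hölder's inequality with exponents $1/(1-3\delta),1/\delta,1/\delta,1/\delta$, followed by Lemma 2 and (22). For positive $\theta=O(\sqrt\ell/\sigma)$, the supremum over one cell has exponential moment at most

$$4\exp\big((1+o(1))\,\theta^2v'\sigma_i^2/2\big),\qquad v'=v+O(\delta).$$

Summing over the cells and using Jensen's inequality, we bound the mean of the supremum in (8) by

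$$\frac1\theta\Big(\log4+(1+o(1))\frac{\theta^2v'\sigma_i^2}2+\log\Big(1+\frac1{\theta w_i\delta^2T}\Big)\Big).$$

Take $\theta=\sqrt{2\ell/v'}/\sigma_i$. The last logarithm is at most $\ell+O(1)$, so the bound is at most $(1+o(1))\sigma_i\sqrt{2v'\ell}$. Sum over $i$ and let $\delta\to0$. The reach terms total at most $(\sqrt v+o(1))B_\infty$.

*The multiplexer.* It remains to show that $\mathbb EU=O(N\sigma)$. We first prove a drift estimate.

Let $Y(u)$ be the centered Poisson sums of an increasing family of nonnegative functions. Suppose that for $u\ge u_0$ the terms are $O(qu)$ and the variance is $O(a^2(u/u_0)^{2H})$, where $a/(qu_0)\to\infty$. We claim that, for either sign,

$$\mathbb E\sup_{u\ge0}\Big(\pm Y(u)-\frac{au}{4u_0}\Big)=O(a).\tag{24}$$

Fix $p$ with $2p(1-H)>1$. For $j\ge0$ put

$$y_j=2^ja/8,\qquad Y_j^*=\sup_{u\le2^ju_0}\pm Y(u),\qquad s_j^2=\operatorname{Var}Y(2^ju_0).$$

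For $y\ge y_j$, all terms of $Y(2^ju_0)$ are eventually at most $m=y/p$. Lemma 2 then gives, for $\theta>0$,

$$\mathbb P(Y_j^*>y)\le4\exp\big(-\theta y+s_j^2(e^{\theta m}-1)/m^2\big).$$

Choosing $e^{\theta m}=1+ym/s_j^2$, as in Bennett's inequality, makes this at most $4(ep\,s_j^2/y^2)^p$. Integrating over $y\ge y_j$,

$$\mathbb E(Y_j^*-y_j)^+=O\big(a\,2^{j(1-2p(1-H))}\big).$$

The supremum in (24) is at most $y_0+\sum_j(Y_j^*-y_j)^+$, and the claim follows.

We use (24) twice, each time for $R^+$ and $R^-$ separately. First,

$$(\bar O_i-O_i)(t_i)\le\sup_{u\ge0}\big(-R_i(t_i-u,t_i]\big).$$

By (21), $R_i$ eventually has mean rate $\rho_i\ge\sigma/T$. So (23) and (24), with $a=\sigma$ and $u_0=T$, bound the mean of this supremum by $O(\sigma)$.

Second, the sum over $i$ in (9) has mean at most $\rho jF+\sum_i\rho_iF_i$. Regard its centered part as a process in $u=jF$, and take $a=N\sigma$ and $u_0=\xi T$. Then $a/u_0=\varepsilon$. The variance condition holds by (23) and $\xi^{2H}=O(N)$. Moreover,

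$$\frac a{qu_0}=\frac N\xi\cdot\frac\sigma{qT}\to\infty .$$

Thus (24) gives $\mathbb EU=O(N\sigma)$.

The remaining contributions to (8) are bounded by multiples of $\sum_i\rho_iF_i=O(N\sigma)$, as in Proposition 1. Since $N\sigma=o(B_\infty)$, each of the three schedulers has $B\le(\sqrt v+o(1))B_\infty$. This completes the proof of Theorem 2. □

## 6. CONCLUSIONS

The round trip is a floor on delay for schedulers that grant only reported data, but other schedulers can go well below it. For fresh Poisson flow traffic, including long-range dependent traffic, a constant credit achieves the optimum up to factors $O(K)$ in delay and spare capacity. In the self-similar regime of Theorem 2, the credit reduces the delay to a vanishing fraction of the round trip. Prediction then adds only a bounded gain, and we have identified the optimum exactly to first order.

Several limits remain. The constants in Theorem 1 describe scaling and are too large for dimensioning. The theorem says little when most flows last far longer than a round trip, since $K$ is then large or infinite. The causal optimum in Theorem 2 assumes that ONUs can track individual flows. With aggregate counts alone, we know only that the constant lies between $\sqrt{v_\beta}$ and 1. Finally, our lower bounds also hold for tunable transmitters and partial sharing, which only restrict the scheduler, but our upper bounds use full availability.
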